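# Unsplittable Flows with Few Commodities: Rounding Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

Randomized rounding turns a fractional multicommodity flow in a network with $m$ edges into an unsplittable flow. If no demand exceeds an edge capacity, the congestion grows by a factor $O(\log m/\log\log m)$. We show that $m$ can be replaced by the number $K$ of commodities, in every directed or undirected network. For directed networks the factor $O(\log K/\log\log K)$ is best possible up to a constant. It cannot be reached by selecting paths from an arbitrary path decomposition, because Martens and Skutella gave a decomposition for which every selection loses a factor $K$. Our algorithm selects paths at random and then reroutes them, in expected polynomial time. It yields a randomized $O(\log K/\log\log K)$-approximation for minimum congestion unsplittable flow with arbitrary demands. Moreover, if no demand exceeds a capacity, then for every fixed $\varepsilon>0$ it suffices to use $O(\log K)$ paths per commodity to come within a factor $1+\varepsilon$ of the fractional congestion.

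**Keywords:** multicommodity flow; unsplittable flow; $k$-splittable flow; congestion; integrality gap; randomized rounding

## 1. INTRODUCTION

### 1.1. Problem Definition

An instance of the *unsplittable flow problem* (UFP) consists of a network with $m$ capacitated edges and $K$ commodities, each having a source, a sink, and a demand. Every demand has to be sent along a single path. The aim is to minimize the *congestion*, the least factor $\lambda\ge1$ by which the capacities must be multiplied to accommodate the flow. The *$k$-splittable flow problem* ($k$-SFP) of Baier et al. [2] allows a bounded number of paths per commodity. An instance satisfies the *balance condition* if the largest demand is at most the smallest capacity.

The standard approach is to compute a fractional flow and round it. In general directed networks, the known logarithmic guarantees for this step deteriorate as the network grows or the paths get longer, even if only a few commodities are routed. The reason is a union bound over the edges.

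Martens and Skutella [15] showed that this is more than a weakness of the analysis. They study *path-selecting* algorithms, which decompose the fractional flow into paths and keep one path for each commodity. They construct an instance with $K$ commodities, $2K^K$ edges, and optimal congestion 1, together with a decomposition for which every selection has congestion $K$. Under the balance condition no routing is worse than that.

We ask whether long networks can force such a loss on all rounding algorithms, or only on path-selecting ones. In other words, what is the price of unsplittability as a function of $K$ alone?

### 1.2. Related Results from the Literature

Raghavan and Thompson [16, 17] obtain the ratio $O(\log m/\log\log m)$ under the balance condition. Leighton et al. [12] prove a matching integrality gap for directed graphs. Chuzhoy et al. [6] prove matching hardness of approximation, assuming that NP has no randomized algorithms with running time $n^{O(\log\log n)}$. By means of the Lovász Local Lemma, $m$ can be replaced by the largest number of edges on a flow path [12, 18]. This parameter is not bounded in terms of $K$.

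Guarantees that do not depend on the size of the network are known in special cases. If all commodities share a source, Dinitz et al. [8] round a fractional flow while adding at most the largest demand to each edge. Applying this to every source separately gives a bound linear in the number of sources. Constant additive bounds are also known for series-parallel digraphs [14] and outerplanar graphs (see [1]). For undirected graphs with unit demands, Chuzhoy and Li [7] route a $1/\mathrm{polylog}\,K$ fraction of the fractional value with congestion 2. Repeating this routes all commodities with congestion polylogarithmic in $K$. For general directed graphs, and even for acyclic ones, we are not aware of an earlier bound $o(K)$ that is independent of $m$.

A small number of commodities does not make directed routing easy. Bentert et al. [4] show that the directed disjoint paths problem with any constant congestion is NP-complete for a constant number of pairs. If the task is to connect as many pairs as possible with congestion $c$, then rounding gives the ratio $m^{O(1/c)}$ (see [3]), and a hardness result of the same form is proved in [6].

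### 1.3. Contribution of this Article

Consider any fractional flow for $K$ commodities in a directed or undirected network. Let $f(e)$ be its value on edge $e$, and let $D(e)$ be the largest demand that uses $e$. In Section 5 we compute, in expected polynomial time, an unsplittable flow whose value on every edge $e$ is at most
$$O\!\left(\frac{\log K}{\log\log K}\right)\bigl(f(e)+D(e)\bigr).$$
Alternatively, for $0<\varepsilon\le1$, we achieve the bound $(1+\varepsilon)f(e)+O(\varepsilon^{-3}\log K)D(e)$.

The first bound improves on randomized rounding whenever $K=m^{o(1)}$, and it is of the same order when $K$ and $m$ are polynomially related. Together with the lower bound of [12], which we reprove in Section 6, it shows that the worst integrality gap of the directed UFP with $K$ commodities and the balance condition is $\Theta(\log K/\log\log K)$. Path-selecting algorithms can thus be exponentially worse than necessary. We also obtain guarantees independent of $m$ for $k$-splittable flows and for directed disjoint paths with congestion.

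Our algorithm starts with randomized rounding on a family of at most $K^2$ shortest paths and then repairs the outcome. In Section 3 we cut such a family into $K^{O(1)}$ *boxes*. Within a box all paths advance in step, and no edge belongs to more than two boxes. In Section 4 we divide each box, however long it is, into $K^{O(1)}$ phases. During a long phase, almost all commodities that can meet are interchangeable. They can therefore be rerouted by a single-commodity flow, whose existence depends on few cuts. No union bound over the edges remains.

Several ingredients have precedents. Of any three paths through two common points, two visit the points in the same order; Bodwin [5] uses this observation for distance preservers. The proof of Lemma 4 is a path-switching argument in the tradition of Lindström [13] and Gessel and Viennot [9]. Combining sampling with a count of small cuts is due to Karger [10]. Describing a closest minimum cut by a few terminals is familiar from work on gammoids, see Kratsch and Wahlström [11].

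## 2. PROBLEM DEFINITION AND NOTATION

Let $G=(V,E)$ be a digraph with capacities $c(e)>0$. There are $K\ge3$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$, and a demand $d_i>0$. All input numbers are rational. A *fractional routing* consists of an $s_i$-$t_i$-flow $x_i$ of value 1 for each $i$. We write
$$f(e)=\sum_{i=1}^K d_i\,x_i(e),\qquad D(e)=\max\{d_i\mid x_i(e)>0\},$$
where $D(e)=0$ if $e$ is unused. We call $f(e)$ the *load* of $e$. The *congestion* is the smallest $\lambda\ge1$ with $f(e)\le\lambda c(e)$ for all $e$. The routing is *unsplit* if every $x_i$ is a path. In an undirected graph, the load of an edge is the sum of its loads in the two directions.

A *lane system* is a finite family of directed paths, called *lanes*, together with positive integer edge lengths. We require every lane to be a shortest path between its end nodes in the union of the family. Different lanes may be copies of the same path. The number of lanes containing edge $e$ is denoted by $\nu(e)$.

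**Lemma 1.** *For each of at most $K$ commodities $i$, let $x_i$ be an $s_i$-$t_i$-flow of value $z_i\le1$, and let $x=\sum_i x_i$. Given a positive integer $M$, one can compute a lane system with $\lfloor Mz_i\rfloor$ lanes from $s_i$ to $t_i$ for each $i$, such that $\nu(e)\le Mx(e)+K$ for all $e$, and $\nu(e)=0$ if $x(e)=0$. The running time is polynomial in $M$ and the input size.*

**Proof.** Delete the edges with $x(e)=0$. Among all flows $x_i'$ of values $z_i$ with $\sum_i x'_i\le x$, minimize $\sum_{i,e}x_i'(e)$. Let $\pi(e)\ge0$ be optimal dual prices of the constraints $\sum_i x_i'(e)\le x(e)$. By complementary slackness, every $s_i$-$t_i$-path in the support of $x'_i$ is a shortest path for the lengths $1+\pi(e)$. We scale these lengths to integers.

The capacities $\lceil Mx_i'(e)\rceil$ admit an integral $s_i$-$t_i$-flow of value $\lfloor Mz_i\rfloor$. Its decomposition into unit paths gives the lanes of commodity $i$. Summing these capacities over $i$ proves the bound. ∎

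For $0<\mu\le u$ let $\theta(\mu,u)=\exp(u-\mu)\,(\mu/u)^u$. We use the Chernoff bound in the following form. If $q\ge1$ and $Y$ is a sum of independent 0/1 variables with mean at most $q\mu$, then
$$\Pr[Y\ge qu]\le\theta(\mu,u)^q. \tag{1}$$
We have $\theta(\mu,u)\le(3\mu/u)^u$. If $0<\varepsilon\le1$ and $u\ge(1+\varepsilon)\mu$, we also have $\theta(\mu,u)\le\exp(-\varepsilon^2\mu/3)$.

## 3. A DECOMPOSITION FOR SYSTEMS OF SHORTEST PATHS

Consider a lane system with at most $N$ lanes, where $N\ge2$. In this section and the next, we think of every edge as subdivided into edges of length 1. The algorithm does not carry out this subdivision explicitly.

A *box* consists of a set $\Lambda$ of lanes, an integer $T\ge1$, and one subpath with $T$ edges of each lane in $\Lambda$. For $j=1,\dots,T$ it defines a partition $\Pi_j$ of $\Lambda$ into *blocks*: two lanes are in the same block if their subpaths have the same $j$th edge. We say that the block *lies on* this edge. Blocks belonging to different indices $j$ or different boxes are counted as different.

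**Theorem 1.** *The lanes can be cut into subpaths, and these can be partitioned into at most $5N^{10}$ boxes, such that at most two blocks lie on each edge. The boxes can be computed in polynomial time from the lane system before subdivision.*

We need some notation for the proof. Let $A(\alpha)$ be the $\alpha$th edge of lane $A$. The pair $(A,\alpha)$ is called a *position*. For an edge $e$, let $\delta_A(e)$ be one plus the distance from the first node of $A$ to the tail of $e$; this may be infinite. Since $A$ is a shortest path, $\delta_A(A(\alpha))=\alpha$. By the triangle inequality, for any lanes $A$ and $B$, the function
$$\varphi_{AB}(\beta)=\delta_A(B(\beta))-\beta$$
is nonincreasing in $\beta$.

The *offset* of a pair of positions $(A,\alpha)$, $(B,\beta)$ is $\alpha-\beta$. The two positions are *synchronous* if
$$\delta_A(B(\beta))=\alpha\qquad\text{and}\qquad\delta_B(A(\alpha))=\beta .$$
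Positions on the same edge are synchronous. Two different positions of the same lane are not.

For every set of three different lanes that has three pairwise synchronous positions, fix one such triple of positions and call it a *reference triple*. For $A\ne B$, let $O_{AB}$ be the set of offsets $\alpha-\beta$ of pairs $(A,\alpha),(B,\beta)$ that occur in a reference triple. Then $|O_{AB}|\le N-2$ and $O_{BA}=-O_{AB}$. A pair of positions $(A,\alpha),(B,\beta)$ with $A\neq B$ is *regular* if $\alpha-\beta\in O_{AB}$.

**Lemma 2.** *Any three different, pairwise synchronous positions contain a regular pair.*

**Proof.** The positions $(A,\alpha),(B,\beta),(C,\gamma)$ belong to different lanes. Let $(A,\alpha'),(B,\beta'),(C,\gamma')$ be the reference triple of these lanes. Two of the numbers $\alpha'-\alpha$, $\beta'-\beta$, $\gamma'-\gamma$ are both nonnegative or both nonpositive, say the first two. If they are nonnegative, then
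$$\alpha'-\beta'=\varphi_{AB}(\beta')\le\varphi_{AB}(\beta)=\alpha-\beta$$
and
$$\beta'-\alpha'=\varphi_{BA}(\alpha')\le\varphi_{BA}(\alpha)=\beta-\alpha .$$
If they are nonpositive, both inequalities are reversed. In either case $\alpha-\beta=\alpha'-\beta'\in O_{AB}$. ∎

For lanes $A$ and $B$, not necessarily different, let $S_{AB}$ be the set of all sums $o_1+\dots+o_j$, where $0\le j\le4$ and $o_i\in O_{A_{i-1}A_i}$ for some sequence of lanes $A=A_0,\dots,A_j=B$. For fixed $A$ we have
$$\sum_B|S_{AB}|\le\bigl(1+(N-1)(N-2)\bigr)^4\le N^8 .$$
For each $A$, $B$, and $o\in S_{AB}$, the set $\{\beta\mid\varphi_{AB}(\beta)=o\}$ is an interval. If it is nonempty, cut $B$ at its two ends. This divides the lanes into at most $N+2N^9\le3N^9$ *pieces*, which have the following property:
$$\text{for } o\in S_{AB},\text{ the equation }\varphi_{AB}(\beta)=o\text{ holds everywhere or nowhere on a piece of }B. \tag{2}$$

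A regular pair $(B,\beta),(C,\gamma)$ is *linked* if there is an integer $j$ such that

- $(B,\beta+j)$ is in the same piece as $(B,\beta)$,
- $(C,\gamma+j)$ is in the same piece as $(C,\gamma)$, and
- $B(\beta+j)=C(\gamma+j)$.

The linked pairs form a graph on the set of positions. Its connected components are called *classes*.

**Lemma 3.** *The positions in a class are pairwise synchronous. In particular, a class contains at most one position of each lane.*

**Proof.** We show by induction on $|X|$ that every set $X$ inducing a connected subgraph is pairwise synchronous. Let $|X|\ge2$, and remove one position such that the remaining set $X'$ is still connected. By induction, $X'$ is pairwise synchronous.

Consider the graph of all regular pairs in $X'$. It is connected, and by Lemma 2 it has no three pairwise nonadjacent nodes. Hence its diameter is at most 3. It follows that any two positions of $X$ are joined by a chain of at most four regular pairs. Thus $\alpha-\beta\in S_{AB}$ for all $(A,\alpha),(B,\beta)\in X$.

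Fix $(A,\alpha)\in X$. Let $(B,\beta),(C,\gamma)\in X$ be linked, with $j$ as in the definition. Applying (2) to $B$ and to $C$ gives
$$\begin{aligned}
\delta_A(B(\beta))=\alpha&\iff\delta_A(B(\beta+j))=\alpha+j\\
&\iff\delta_A(C(\gamma+j))=\alpha+j\iff\delta_A(C(\gamma))=\alpha .
\end{aligned}$$
The equation $\delta_A(B(\beta))=\alpha$ holds for $(B,\beta)=(A,\alpha)$. Since $X$ is connected, it holds for all $(B,\beta)\in X$. As $(A,\alpha)$ was arbitrary, $X$ is pairwise synchronous. ∎

**Proof of Theorem 1.** For a set $X$ of positions, write $X+j=\{(A,\alpha+j)\mid(A,\alpha)\in X\}$. Partition the classes into maximal sequences of the form $X,X+1,\dots,X+T-1$. By Lemma 3, each such sequence is a box.

The positions on a given edge are pairwise synchronous, and every regular pair among them is linked (take $j=0$). By Lemma 2 they belong to at most two classes. Hence at most two blocks lie on the edge.

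The number of boxes is the number of classes $X$ for which $X+1$ is not a class. At most $3N^9$ classes contain the last position of a piece. For any other class $X$, the set $X+1$ is connected and thus contained in a class $Y$. If $Y$ contains no first position of a piece, then $Y-1$ is connected too, and so $Y=X+1$. There are at most $3N^9$ remaining classes $Y$, and each contains at most $N$ sets $X+1$. This gives at most $3N^9(N+1)\le5N^{10}$ boxes.

It remains to discuss the running time. Each function $\varphi_{AB}$ is constant along each original edge of $B$. We can therefore find the reference triples by inspecting all triples of original edges on the three lanes. The pieces are found, and pairs are tested for being linked, by inspecting original edges as well. A class has at most $N$ positions, each with at most $N^2$ regular partners, so the class of a given position is found by graph search. The preceding paragraph then lists the last classes of all boxes. Sorting them along the lanes gives the boxes. ∎

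## 4. REROUTING RANDOMLY SELECTED PATHS

Fix a box with lane set $\Lambda$, where $|\Lambda|\le N$, and partitions $\Pi_1,\dots,\Pi_T$. *Step* $j$ leads from *time* $j-1$ to time $j$. A *route* is a sequence $B_0,\dots,B_T$ of lanes such that $B_{j-1}$ and $B_j$ are in the same block of $\Pi_j$, for all $j$. The route *uses* these blocks. Routes over a subinterval of time are defined in the same way.

The edges on which the blocks of a route lie form a walk, because the $j$th and the $(j+1)$st of them are consecutive on lane $B_j$. If $B_0=B_T=A$, this walk can replace the subpath of $A$ in the box.

The partition changes only when some lane enters a new original edge. We replace every run of equal partitions by a single step. A route for the shortened sequence extends to the full one by staying in the same block during each run. Thus we may assume $T\le Nm$.

### 4.1. A Fractional Solution with Small Variation

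We first send one unit from the beginning of every lane to the end of the same lane, mixing the units as they go. Consider matrices with rows and columns indexed by $\Lambda$, and let $\|\cdot\|$ be the sum of the absolute values of the entries. For $H\subseteq\Lambda$ write $P(A,H)=\sum_{B\in H}P(A,B)$.

A *plan* is a sequence $P_0,\dots,P_T$ of doubly stochastic matrices such that $P_0$ and $P_T$ are the identity and
$$P_{j-1}(A,H)=P_j(A,H)\qquad\text{for all }j,\ A\in\Lambda,\ H\in\Pi_j. \tag{3}$$
One may think of $P_j(A,B)$ as the fraction of unit $A$ that is on lane $B$ at time $j$. Let $Q_j$ arise from $P_{j-1}$ by averaging each row over each block of $\Pi_j$. By (3), averaging $P_j$ gives the same matrix. The *variation* of step $j$ is
$$v_j=\|P_{j-1}-Q_j\|+\|Q_j-P_j\| .$$
The point of the next lemma is that its bound does not depend on $T$.

**Lemma 4.** *There is a plan with $\sum_{j=1}^Tv_j\le2N^2$. It can be computed in polynomial time.*

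**Proof.** Consider all sequences $\tau_0,\dots,\tau_T$ of permutations of $\Lambda$ such that $\tau_0$ and $\tau_T$ are the identity and $\tau_0(A),\dots,\tau_T(A)$ is a route for every $A$. The constant sequence is one of them. Choose such a sequence uniformly at random and set $P_j(A,B)=\Pr[\tau_j(A)=B]$. This is a plan. We say that $A$ *occupies* lane $\tau_j(A)$ at time $j$, and that $A$ and $A'$ *meet* in step $j$ if their routes use the same block of $\Pi_j$.

Fix $j$ and two different lanes $B,B'$ in one block of $\Pi_j$. Their occupants at time $j-1$ meet in step $j$. Let $\mathcal E(j,B,B')$ be the event that this is the first meeting of these two occupants.

If the event does not occur, let $i<j$ be their previous meeting, and exchange the lanes of the two occupants at times $i,\dots,j-1$. The result is again an admissible sequence, and the two occupants meet in the same steps as before. We thus obtain an involution on the complement of $\mathcal E(j,B,B')$ that exchanges the occupants of $B$ and $B'$ at time $j-1$. Consequently,
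$$\sum_{A}\bigl|P_{j-1}(A,B)-P_{j-1}(A,B')\bigr|\le2\Pr[\mathcal E(j,B,B')]. \tag{4}$$

A block with one lane contributes nothing to $\|P_{j-1}-Q_j\|$. By the triangle inequality, a larger block $H$ contributes at most $2/|H|\le1$ times the sum of the left-hand sides of (4) over the unordered pairs in $H$. Every pair of occupants has at most one first meeting. Summing over all steps and blocks therefore gives
$$\sum_j\|P_{j-1}-Q_j\|\le2\binom N2\le N^2 .$$
The same argument with time reversed shows $\sum_j\|Q_j-P_j\|\le N^2$.

Finally, minimizing $\sum_jv_j$ over all plans is a linear program of polynomial size. ∎

### 4.2. Interchangeable Commodities

Fix a positive integer $h$, and give each block $H$ the capacity $w(H)=\lceil|H|/h\rceil$. For times $r<r'$ we define an auxiliary network. It has a node $(B,j)$ for every $B\in\Lambda$ and $r\le j\le r'$. For every block $H\in\Pi_j$ with $r<j\le r'$, it has a *block edge* of capacity $w(H)$ between two new nodes. For each $B\in H$, edges of infinite capacity lead from $(B,j-1)$ to the tail of this block edge and from its head to $(B,j)$. Paths from time $r$ to time $r'$ correspond to routes.

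For $W\subseteq\Lambda$, add a source with edges to the nodes $(B,r)$ and a sink with edges from the nodes $(B,r')$, for $B\in W$, all of infinite capacity. Let $\kappa(W)$ be the maximum flow value in this network. It is a positive integer unless $W$ is empty.

**Lemma 5.** *Let $u$ be a positive integer, and let $y:\Lambda\to\mathbb Z_{\ge0}$ satisfy*
$$\sum_{B\in W}y(B)\le u\,\kappa(W)\qquad\text{for all }W\subseteq\Lambda. \tag{5}$$
*Then a maximum flow computation finds a family of routes from time $r$ to time $r'$ such that exactly $y(B)$ routes start and exactly $y(B)$ routes end on each lane $B$, and every block $H$ is used at most $u\,w(H)$ times.*

**Proof.** Multiply the capacities of the block edges by $u$, and give every lane $B$ a source edge and a sink edge of capacity $y(B)$. Consider a cut of finite capacity. Let $W$ be the set of lanes for which neither of these two edges is in the cut. The block edges in the cut meet all routes from $W$ to $W$. Hence the capacity of the cut is at least
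$$u\kappa(W)+\sum_{B\notin W}y(B)\ge\sum_{B\in\Lambda}y(B).$$
An integral maximum flow thus saturates all source and sink edges. Its unit paths are the desired routes. ∎

**Lemma 6.** *For every integer $q\ge1$ there is a family of at most $N^{3q}$ subsets of $\Lambda$, each of size at most $hq$, such that every $W$ with $\kappa(W)=q$ is contained in one of them.*

**Proof.** Let $\kappa(W)=q$, and take an integral maximum flow in the network for $W$. Let $F(W)$ be the set of edges leaving the set of nodes that are reachable from the source in the residual network. This minimum cut does not depend on the choice of the flow. It consists of at most $q$ block edges of total capacity $q$, so the union of the corresponding blocks contains at most $hq$ lanes. This union contains $W$, since the cut meets the constant route on each lane of $W$.

It suffices to find $W'\subseteq W$ with $1\le|W'|\le3q$ and $F(W')=F(W)$, for then at most $N^{3q}$ different unions occur. Decompose the flow into $q$ unit paths, and put their first and last lanes into $W'$. In addition, for each edge of $F(W)$, choose a simple residual path from the source to its tail, and put the lane of the first edge of this path into $W'$.

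The same flow is feasible, and hence maximum, in the network for $W'$. In the new residual network the tails of all edges in $F(W)$ are still reachable, and their heads are still unreachable. Thus $F(W)\subseteq F(W')$. Both cuts have capacity $q$, so they are equal. ∎

### 4.3. The Rerouting Procedure

Let $0<p\le1$, and suppose that the lanes of the system are partitioned into groups of size at most $1/p$. In a *$p$-selection*, each group independently selects at most one of its lanes, each lane with probability $p$. Let $\mu=ph$, let $u\ge\mu$ be an integer, and write $\theta=\theta(\mu,u)$.

**Lemma 7.** *Suppose that $N^3\theta\le1/2$. A randomized procedure with expected polynomial running time assigns to every selected lane $A\in\Lambda$ a route from $A$ to $A$. With probability at least $1-15N^6\theta$, taken over the selection and the procedure, every block $H$ is used by at most $u(|H|/h+2)$ of these routes.*

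**Proof.** Take the plan from Lemma 4 and divide the steps greedily into *phases*. If the first remaining step has variation greater than $1/N$, it forms a *rough* phase by itself. Otherwise we take a longest run of steps with total variation at most $1/N$ and call it a *calm* phase. Any two consecutive phases have total variation greater than $1/N$. Hence there are at most $4N^3+1\le5N^3$ phases.

A group that selects a lane $A\in\Lambda$ places a token with *label* $A$ on lane $A$ at time 0. The other groups have no token. The *state* of a group consists of the label and the current lane of its token, or records that there is no token. We move the tokens phase by phase and maintain the following invariant at every time $j$ at which a phase begins or ends.

(∗) *The states of the groups are independent. Given that the token of a group has label $A$, it is on lane $B$ with probability $P_j(A,B)$.*

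The invariant holds at time 0. At time $T$ it says that every token is back on its own lane. Since $P_j$ is doubly stochastic, it also implies that the expected number of tokens on any lane is $p$.

*Rough phases.* In step $j$, a token with label $A$ in block $H$ moves to $B\in H$ with probability $P_j(A,B)/P_j(A,H)$, independently of the other tokens. By (3) this preserves (∗).

*Calm phases.* Let the phase last from time $r$ to time $r'$. Call two lanes adjacent if they share a block during the phase, and call the connected components *clusters*. Let $\Gamma(B)$ be the cluster of $B$. For each label $A$ and cluster $\Gamma$, define
$$\rho(A,\Gamma)=\min\{P_j(A,B)\mid B\in\Gamma,\ r\le j\le r'\},$$
and for $r\le j\le r'$ let
$$R_j(A,B)=P_j(A,B)-\rho(A,\Gamma(B)).$$
The matrices $R_j$ are nonnegative and satisfy (3) during the phase. We claim that
$$\|R_r\|\le1. \tag{6}$$

Let $I(A,B)$ be the smallest interval that contains the $(A,B)$ entries of $P_r,Q_{r+1},P_{r+1},\dots,Q_{r'},P_{r'}$. The lengths $|I(A,B)|$ sum to at most the total variation of the phase, which is at most $1/N$. If $B$ and $B'$ share a block of $\Pi_j$, then $Q_j(A,B)=Q_j(A,B')$, so $I(A,B)$ and $I(A,B')$ intersect. For fixed $A$, the union of these intervals over a cluster is therefore an interval. It follows that
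$$R_r(A,B)\le\sum_{B'\in\Gamma(B)}|I(A,B')| .$$
Summing over $A$ and $B$ proves (6).

At time $r$, a token with label $A$ on lane $B$ is declared *exceptional* with probability $R_r(A,B)/P_r(A,B)$, and *ordinary* otherwise. In step $j$, an exceptional token with label $A$ in block $H$ moves to $B\in H$ with probability $R_j(A,B)/R_j(A,H)$. All these choices are independent. Given its label $A$, a token is thus exceptional and on lane $B$ at time $r'$ with probability $R_{r'}(A,B)$. It is ordinary and on lane $B$ at time $r$ with probability $\rho(A,\Gamma(B))$. If the ordinary tokens stayed on their lanes, (∗) would therefore hold at time $r'$.

Instead, we move them jointly. Let $y(B)$ be the number of ordinary tokens on lane $B$. By a deterministic computation depending only on $y$, we find routes as in the conclusion of Lemma 5. If no such routes exist, we take $y(B)$ constant routes on every lane $B$. The ordinary tokens on each lane are assigned to the routes starting there by a uniformly random bijection, independently for different lanes.

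We show that this does not change the joint distribution of the states at time $r'$. Condition on all labels, on the set of exceptional tokens and their routes, and on the cluster of every ordinary token. Since $\rho(A,\Gamma(B))$ depends on $B$ only through its cluster, the ordinary tokens are then independently and uniformly distributed in their clusters at time $r$. Now condition on $y$ as well. All placements of the ordinary tokens in their clusters with multiplicities $y$ are equally likely. Hence the resulting bijection between the ordinary tokens of a cluster and the routes starting in that cluster is uniformly random, independently for different clusters. No route leaves its cluster, and the ends of the routes again have multiplicities $y$. The placement at time $r'$ is therefore uniform over the same set of placements as the one at time $r$. This proves (∗) at time $r'$.

*The load of a block.* Call a phase *good* if it has at most $u$ exceptional tokens and the numbers of all tokens on the lanes at its beginning satisfy (5). Here $\kappa$ refers to the network of this phase. In a good rough phase, block $H$ is used at most $u\kappa(H)=u\,w(H)$ times. In a good calm phase, Lemma 5 applies to the ordinary tokens, so $H$ is used at most $u\,w(H)+u$ times. Both numbers are at most $u(|H|/h+2)$.

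By (6), the expected number of exceptional tokens is at most $p\le\mu$. By (1), it exceeds $u$ with probability at most $\theta$. If (5) fails, then for some $q$ one of the sets from Lemma 6 holds more than $qu$ tokens. By (∗), the number of tokens in such a set is a sum of independent 0/1 variables with mean at most $phq=q\mu$. Using (1) again, a phase fails to be good with probability at most
$$\theta+\sum_{q\ge1}(N^3\theta)^q\le3N^3\theta .$$
A union bound over the at most $5N^3$ phases completes the proof. ∎

We now return to the whole lane system and to the original edges.

**Theorem 2.** *Consider a $p$-selection from a lane system with at most $N$ lanes, $N\ge2$. Let $h\geq1$ and $u\ge ph$ be integers with $\theta(ph,u)\le N^{-24}$. In expected polynomial time one can replace every selected lane by a path with the same end nodes, using only edges of lanes. With probability at least $1/2$, every edge $e$ is contained in at most*
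$$u\left(\frac{\nu(e)}h+4\right)$$
*of the new paths.*

**Proof.** Compute the boxes of Theorem 1 and apply Lemma 7 to each of them, always with the same selection. Some box fails with probability at most $5N^{10}\cdot15N^6\cdot N^{-24}\le75/256$.

For each selected lane, concatenate the walks that replace its subpaths. This gives a walk with the same end nodes, which is also a walk in the graph before subdivision. At most two blocks lie on any unit edge of an original edge $e$, and their sizes sum to $\nu(e)$. If no box fails, the walks therefore traverse $e$ at most $u(\nu(e)/h+4)$ times. Removing cycles turns them into paths. ∎

## 5. UNSPLITTABLE AND $k$-SPLITTABLE FLOWS

Lemma 1 and Theorem 2 handle commodities with equal demands. For the general case we treat demands of different magnitudes separately.

**Theorem 3.** *Given a fractional routing of $K$ commodities in a directed or undirected graph, one can compute an unsplit routing whose load on every edge $e$ is at most*

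*(a) $O(\log K/\log\log K)\,\bigl(f(e)+D(e)\bigr)$.*

*For any $0<\varepsilon\le1$, one can also compute an unsplit routing whose load on every edge $e$ is at most*

*(b) $(1+\varepsilon)f(e)+O(\varepsilon^{-3}\log K)\,D(e)$.*

*The hidden constants are absolute. The algorithm is randomized, and its expected running time is polynomial in the input size and, for (b), in $1/\varepsilon$.*

**Proof.** An undirected edge can be replaced by two opposite edges, which at most doubles the terms involving $D(e)$. So let the graph be directed. Let $0<\eta\le1$, and let $1\le\mu\le u$ be integers with $\theta(\mu,u)\le K^{-48}$.

For $j\in\mathbb Z$, consider the commodities with $(1+\eta)^{j-1}<d_i\le(1+\eta)^j$, and let $x^j$ be the sum of their unit flows $x_i$. If there are such commodities, apply Lemma 1 to them with $M=K$. Each of them obtains a group of $K$ lanes. We use Theorem 2 with $N=K^2$, $p=1/K$, and $h=\mu K$, so that every group selects exactly one lane. We repeat the selection and rerouting until the bound of Theorem 2 holds. The number of paths on edge $e$ is then at most
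$$u\left(\frac{x^j(e)+1}{\mu}+4\right)\le\frac u\mu\,x^j(e)+5u,$$
and it is zero if $x^j(e)=0$.

Each of these paths carries at most $(1+\eta)^j$ units of flow. If $x^j(e)>0$, then $(1+\eta)^j\le(1+\eta)D(e)$. The sum of $(1+\eta)^j$ over all such $j$ is thus at most $(1+\eta)^2D(e)/\eta\le4D(e)/\eta$. Altogether, the load of $e$ is at most
$$(1+\eta)\,\frac u\mu\,f(e)+\frac{20u}{\eta}\,D(e). \tag{7}$$

For (a), take $\eta=\mu=1$ and the least $u$ with $(3/u)^u\le K^{-48}$. Then $u=O(\log K/\log\log K)$.

For (b), take $\eta=\varepsilon/5$, $\mu=\lceil144\,\eta^{-2}\ln K\rceil$, and $u=\lceil(1+\eta)\mu\rceil$. Then $\theta(\mu,u)\le\exp(-\eta^2\mu/3)\le K^{-48}$. The coefficient of $f(e)$ in (7) is at most $(1+\eta)(1+2\eta)\le1+\varepsilon$, and that of $D(e)$ is $O(\varepsilon^{-3}\log K)$. ∎

**Corollary 1.** *Under the balance condition, the minimum congestion of an unsplit routing is at most $O(\log K/\log\log K)$ times that of a fractional routing. For arbitrary demands and capacities, the minimum congestion UFP has a randomized $O(\log K/\log\log K)$-approximation algorithm with expected polynomial running time. Both statements hold for directed and undirected graphs.*

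**Proof.** The balance condition gives $D(e)\le c(e)$, so the first statement follows from Theorem 3(a).

For the second, find the least $\lambda\ge1$ for which there is a fractional routing of congestion at most $\lambda$ in which commodity $i$ uses only edges with $d_i\le\lambda c(e)$. The sets of allowed edges change only at the values $d_i/c(e)$, so polynomially many linear programs suffice. An optimal unsplit routing shows that $\lambda$ is at most the optimum. Since $f(e)+D(e)\le2\lambda c(e)$, Theorem 3(a) gives the result. ∎

Martens and Skutella [15, Theorems 2 and 3] reduce both variants of the $k$-SFP with path capacities to a UFP with one commodity per container, losing a factor 2 in congestion. If the input lists $K'$ containers in total, Corollary 1 therefore gives the ratio $O(\log K'/\log\log K')$ for both variants.

The next result shows that logarithmically many paths are almost as good as arbitrarily many.

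**Corollary 2.** *Let $\varepsilon>0$ be fixed, and assume the balance condition. In expected polynomial time one can compute a routing with $O(\log K)$ paths per commodity whose congestion is at most $1+\varepsilon$ times the minimum fractional congestion.*

**Proof.** We may assume $\varepsilon\le1$. Take an optimal fractional routing, and split every commodity into $k$ commodities of demand $d_i/k$ with the same unit flow. Theorem 3(b), applied with $\varepsilon/2$, gives loads of at most
$$(1+\varepsilon/2)f(e)+O\bigl(\varepsilon^{-3}\log(Kk)\bigr)\,c(e)/k .$$
For a suitable $k=O(\log K)$ the second term is at most $\varepsilon c(e)/2$. ∎

We close this section with the problem of connecting many pairs under a prescribed congestion. Let $z$ be the maximum total value of a fractional multicommodity flow with unit edge capacities in which each pair receives at most one unit.

**Corollary 3.** *There is an absolute constant $\gamma$ with the following property. Given a digraph with $K$ source-sink pairs and an integer $c\ge1$, one can connect $\Omega(z/K^{\gamma/c})$ of the pairs, in expected polynomial time, by paths that use every edge at most $c$ times.*

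**Proof.** We may assume that some pair can be connected, so that $1\le z\le K$. For $c\le4$ a single path suffices if $\gamma\ge4$.

Otherwise apply Lemma 1 with $M=2K$ to an optimal fractional solution. We obtain at least $2Kz-K\ge Kz$ and at most $N=2K^2$ lanes, with $\nu(e)\le3K$. Group them by commodity. Let $h=3K$ and $u=\lfloor c/5\rfloor$, choose a rational $\mu$ between $N^{-24/u}/6$ and $N^{-24/u}/3$, and set $p=\mu/h$. Theorem 2 applies and yields at most $5u\le c$ paths per edge with probability at least $1/2$.

The expected number of selected lanes is at least $\mu z/3$. If $\mu z/3<16$, a single path is again enough. Otherwise, by Chebyshev's inequality, at least $\mu z/6$ lanes are selected with probability at least $3/4$. Both events occur with probability at least $1/4$, and we repeat until they do. ∎

## 6. LOWER BOUNDS

The dependence on $K$ in Theorem 3 cannot be improved for directed graphs. For part (a) this is the integrality gap of Leighton et al. [12]. For completeness we include a standard construction with nested intervals, which also applies to part (b) and to $k$-splittable flows.

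**Lemma 8.** *For integers $a\ge2$ and $b\ge1$ there is an acyclic digraph with fewer than $a^b$ unit demands that has a fractional routing with all loads at most $b/a$. Every routing with at most $k$ paths per commodity has load at least $b/k$ on some edge.*

**Proof.** Let $q=a^b$, and take a directed path with nodes $v_1,w_1,\dots,v_q,w_q$. Split $\{1,\dots,q\}$ into $a$ intervals of equal length, called its children, and continue recursively down to singletons. Each interval $I$ that is not a singleton gets a commodity with new nodes $s_I$ and $t_I$. For every child $J$ of $I$, add the edges $(s_I,v_{\min J})$ and $(w_{\max J},t_I)$. Sending $1/a$ units through each child gives loads of at most $b/a$.

Every $s_I$-$t_I$-path contains all edges $(v_i,w_i)$ with $i\in J$, for some child $J$ of $I$. If commodity $I$ uses at most $k$ paths, it therefore sends at least $1/k$ units through all these edges of some child. Starting from $\{1,\dots,q\}$ and always moving to such a child, we reach an edge with load at least $b/k$. ∎

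For large $K$, choose $a=b$ maximal with $b^b\le K$, take unit capacities, and add commodities on isolated edges until there are $K$ of them. The fractional congestion is 1, whereas $k$ paths per commodity force congestion $\Omega(\log K/(k\log\log K))$. Hence the number of paths in Corollary 2 is optimal up to a factor $O(\log\log K)$. The choice $a=2$, $b=\lfloor\log_2K\rfloor$, and $k=1$ shows that the additive term in Theorem 3(b) must be $\Omega(\log K)D(e)$ when $\varepsilon\le1/2$. Combining the first choice, for $k=1$, with Corollary 1 gives the following.

**Theorem 4.** *Over all directed instances with $K$ commodities that satisfy the balance condition, the worst ratio between the minimum congestion of an unsplit routing and that of a fractional routing is $\Theta(\log K/\log\log K)$.*

## CONCLUSION

We have shown that the price of routing $K$ commodities unsplittably is at most $O(\log K/\log\log K)$ under the balance condition, however large the network is, and that this is tight for directed graphs. The loss of a factor $K$ found in [15] is thus caused by keeping the given paths. It disappears once commodities may change paths where these meet.

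Several questions remain. Our algorithm is randomized, and we have not derandomized it or optimized the dependence on $\varepsilon$. The lower bounds of Section 6 concern directed graphs only. Finally, we do not know whether $K$ can be replaced by the number of distinct sources, which would include the constant bound for a single source [8] as a special case.
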